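# Monotone convergence of sign-corrected Newton-like methods for $M$-matrix algebraic Riccati equations from arbitrary initial guesses

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the coefficients of an algebraic Riccati equation form a nonsingular or an irreducible singular $M$-matrix, and let $S$ be the minimal nonnegative solution. The Newton and Newton–Shamanskii methods are known to converge monotonically from a stabilizing initial guess that lies between $0$ and $S$ and has a nonnegative residual. We show that the residual condition cannot be omitted: for an equation of order 16, Newton's method started between $0$ and $S$ converges to a solution with a negative entry. We then introduce sign corrections that need no additional Schur decompositions and vanish under the known hypotheses. From any initial guess, and with any Sylvester operators of nonsingular $M$-matrix type in place of the derivative, the corrected iterates increase and stay below $S$. They converge to $S$ if infinitely many steps use the derivative at the current or an earlier iterate. If all steps do so, a scalar iteration bounds the error entrywise, and the bound is attained for irreducible equations. In the non-critical case, the full local order of the Newton–Shamanskii method is retained from the first cycle on.

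**Keywords** Algebraic Riccati equation · $M$-matrix · Newton–Shamanskii method · Monotone convergence · Global convergence · Warm start

**Mathematics Subject Classification** 15A24 · 65F45 · 65H10

## 1 Introduction

The subject of this paper is the $M$-matrix algebraic Riccati equation (MARE)

$$\mathcal R(X)=XCX-XD-AX+B=0,\qquad X\in\mathbb R^{m\times n}.\tag{1}$$

Our standing assumption is that

$$K=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}\tag{2}$$

is either a nonsingular $M$-matrix or an irreducible singular one. Recall that a $Z$-matrix is a square matrix with no positive off-diagonal entry. It is an $M$-matrix if its eigenvalues have nonnegative real parts. Inequalities, maxima and minima of matrices are taken entrywise, and $X>0$ means that every entry is positive. We write $X^+=\max(X,0)$ and $X^-=(-X)^+$, and $\mathbf 1$ is a vector of ones.

An irreducible singular $K$ has positive left and right null vectors $u=(u_1;u_2)$ and $v=(v_1;v_2)$, partitioned as in (2). The equation is *critical* if $K$ is of this kind and $u_1^Tv_1=u_2^Tv_2$, and *non-critical* otherwise. The following facts are from [6, 7, 10]; see also [8, Sect. 1].

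**Theorem 1** *The MARE has a minimal nonnegative solution $S$. The iteration $AX_{k+1}+X_{k+1}D=X_kCX_k+B$ with $X_0=0$ increases to $S$. For irreducible $K$, we have $S>0$, and $A-SC$ and $D-CS$ are irreducible $M$-matrices. The matrix $I\otimes(A-SC)+(D-CS)^T\otimes I$ is an $M$-matrix, and it is singular exactly in the critical case.*

The Fréchet derivative of $\mathcal R$ at $X$ is $-\mathcal L_X$, where

$$\mathcal L_X(H)=(A-XC)H+H(D-CX).$$

We call a pair $(P,Q)$ of $Z$-matrices of orders $m$ and $n$ *stable* if $I\otimes P+Q^T\otimes I$ is a nonsingular $M$-matrix. The *pair of $X$* is $(A-XC,\,D-CX)$, and $X\ge0$ is *stabilizing* if its pair is stable. Put

$$\mathcal D=\begin{cases}\{X:0\le X\le S\}&\text{in the non-critical case,}\\ \{X:0\le X<S\}&\text{in the critical case.}\end{cases}$$

Extending a result of Guo and Higham [10] on Newton's method, Guo proved the following theorem. It covers the Newton–Shamanskii method, and hence the Chebyshev and modified Chebyshev methods.

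**Theorem 2** ([8, Theorem 3]) *Assume that* (i) $\mathcal R(X_0)\ge0$, (ii) $X_0\in\mathcal D$, *and* (iii) *$X_0$ is stabilizing. Then the iteration*

$$X_{i+1}=X_i+\mathcal L_{X_{k_i}}^{-1}\mathcal R(X_i),\qquad 0\le k_i\le i,\tag{3}$$

*is well defined and increases to $S$.*

These hypotheses limit the use of a good initial guess. In a recurrent fluid queue, for instance, $S\mathbf 1=\mathbf 1$. The solution of a neighbouring recurrent model has the same row sums, so it violates (ii) unless it equals $S$.

Similar restrictions appear in the monotone convergence results for reducible equations [9], transport equations [14, 15], quasi-birth–death processes [11] and quadratic vector equations [17]. In each of them, the Newton-like iteration starts at zero or at a lower bound whose residual has one sign. For related Markov chain equations, stochastic starting matrices are treated for fixed-point iterations in [3], and defect correction in [4]. Kleinman's theorem [13] and the global Newton theorem [16, Chap. 13] allow general initial guesses, but they rest on convexity. The map $\mathcal R$ is in general not entrywise convex, since $HCH$ need not be nonnegative when $H$ has entries of both signs.

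We show that Theorem 2 is false without (i), even if only convergence to $S$ is required (Theorem 5). We then extend (3) to an iteration that converges monotonically with none of the hypotheses (i)–(iii), provided that infinitely many steps use the derivative at the current or an earlier iterate (Theorem 3). Under those hypotheses it reduces to (3). Unlike a restart from zero, the extension retains the accuracy of the guess: in the non-critical case, its first Newton–Shamanskii cycle already has full order (Theorem 4). Its monotonicity also survives the use of Schur forms computed for a different equation.

The closest work that avoids a sign condition on the residual is that of Stewart, Etessami and Yannakakis [18]. Their rounded Newton method for monotone polynomial systems uses current Jacobians at nonnegative lower bounds of the solution. It builds on the cone vectors of Esparza, Kiefer and Luttenberger [5], which yield the factor $1/2$ for Newton's method. Our Lemma 6 sharpens that technique and extends it to delayed derivatives. To our knowledge, Newton-like methods for (1) with guaranteed monotone convergence have not been given for general initial guesses that are not lower bounds.

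## 2 Newton-like methods

Since $\mathcal R$ is quadratic,

$$\mathcal R(X+H)=\mathcal R(X)-\mathcal L_X(H)+HCH.\tag{4}$$

The last term is nonnegative if $H\le0$ or $H\ge0$. We therefore move downward once and only upward afterwards. In each move we compensate for the harmful part of the difference between the derivative and the operator actually used.

**Algorithm 1** Let $W\ge0$ be an initial guess; an arbitrary real guess is first replaced by its positive part.

*Starting step.* Choose a stable pair $(P,Q)$, let $\mathcal M(H)=PH+HQ$, and compute

$$\begin{gathered}U=(P-A+WC)^+,\qquad V=(Q-D+CW)^+,\\ G=\mathcal M^{-1}\big(\mathcal R(W)^-+UW+WV\big),\qquad X_0=(W-G)^+.\end{gathered}\tag{5}$$

*Main step.* For $i=0,1,\dots$, choose a stable pair $(P_i,Q_i)$, let $\mathcal M_i(H)=P_iH+HQ_i$, and compute

$$\begin{gathered}U_i=(A-X_iC-P_i)^+,\qquad V_i=(D-CX_i-Q_i)^+,\qquad \Delta_i=\mathcal M_i^{-1}\mathcal R(X_i),\\ H_i=\Delta_i-\mathcal M_i^{-1}\big(U_i\Delta_i^++\Delta_i^+V_i\big),\qquad X_{i+1}=X_i+H_i^+.\end{gathered}\tag{6}$$

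The pair $(A,D)$ is always stable. If $W$ is stabilizing, the natural choice in (5) is the pair of $W$, which gives

$$X_0=\big(W-\mathcal L_W^{-1}(\mathcal R(W)^-)\big)^+.\tag{7}$$

Stability of a pair can be read off the two Schur forms needed by the Bartels–Stewart algorithm [1]. Given those forms, (5) needs one Sylvester solve and (6) needs at most two.

We call step $i$ *regular* if $(P_i,Q_i)$ is the pair of a matrix $Z$ with $0\le Z\le X_i$. Then $U_i=0$ and $V_i=0$, and one solve suffices:

$$X_{i+1}=X_i+\big(\mathcal L_Z^{-1}\mathcal R(X_i)\big)^+.\tag{8}$$

This truncation was suggested in [8] as a way to handle rounding errors. Here it also acts in exact arithmetic, unless $\mathcal R(X_i)\ge0$.

For an integer $r\ge0$, the *corrected Newton–Shamanskii method* is Algorithm 1 with the pair held fixed over cycles of $r+1$ main steps. The first cycle reuses $(P,Q)$. Each later cycle uses the pair of the iterate at which it begins. The values $r=0,1,2$ correspond to the Newton, Chebyshev and modified Chebyshev methods of [8]. It will follow from Theorem 3 that all corrections vanish after the first cycle. They therefore cost at most $r+2$ additional Sylvester solves in the whole run, together with the associated matrix products.

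## 3 Monotone convergence

We use two standard characterizations [2, Chap. 6]. A $Z$-matrix $N$ is a nonsingular $M$-matrix if and only if $N^{-1}\ge0$, and also if and only if $Nw>0$ for some $w>0$. Hence a pair of $Z$-matrices with operator $\mathcal M$ is stable exactly when $\mathcal M(F)>0$ for some $F>0$. In that case $\mathcal M^{-1}$ preserves both weak and strict inequalities. Note also that $B,C\ge0$, and that $C\ne0$ if $K$ is irreducible.

The first two lemmas are forms of the classical discrete maximum principle.

**Lemma 1** *Let $\mathcal M(H)=PH+HQ$, where $P$ and $Q$ are $Z$-matrices.*

(a) *If $F\ge0$ and $F_{jk}=0$, then $\mathcal M(F)_{jk}\le0$.*

(b) *If $(P,Q)$ is stable and $\mathcal M(H)_{jk}\le0$ whenever $H_{jk}>0$, then $H\le0$.*

*Proof* In (a), only off-diagonal entries of $P$ and $Q$ contribute. For (b), write $H^+=H+H^-$. Where $H_{jk}>0$, part (a) applied to $H^-$ gives $\mathcal M(H^+)_{jk}\le\mathcal M(H)_{jk}\le0$. Elsewhere $\mathcal M(H^+)_{jk}\le0$ by part (a) applied to $H^+$. So $\mathcal M(H^+)\le0$, and $H^+=0$. $\square$

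**Lemma 2** (a) *If $0\le X\le Y$ and $X_{jk}=Y_{jk}$, then $\mathcal R(X)_{jk}\le\mathcal R(Y)_{jk}$.*

(b) *Let $K$ be irreducible and $0\le X\le S$. If $\mathcal R(X)_{jk}\ge0$ whenever $X_{jk}=S_{jk}$, then $X<S$ or $X=S$.*

*Proof* With $F=Y-X$ we have

$$\mathcal R(X)-\mathcal R(Y)=(A-YC)F+F(D-CX)=(A-XC)F+F(D-CY).\tag{9}$$

All four coefficients are $Z$-matrices, so (a) follows from Lemma 1(a).

For (b), take $Y=S$ and suppose that $F_{jk}=0$. The $(j,k)$ entry of the middle expression in (9) is nonnegative and is a sum of nonpositive terms, so each term vanishes. Thus $F_{lk}=0$ whenever $(A-SC)_{jl}\ne0$. As $A-SC$ is irreducible, repeating this argument shows that column $k$ of $F$ is zero. In the same way, the last expression in (9) and the irreducibility of $D-CS$ show that every row of $F$ containing a zero vanishes. Hence $F=0$. $\square$

The next lemma provides a cone vector in the sense of [5].

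**Lemma 3** *There are a matrix $\Omega>0$ and a number $\gamma\ge0$ such that*

$$\mathcal L_S(\Omega)\ge\gamma\,\Omega C\Omega.\tag{10}$$

*They can be chosen with $\gamma>0$ in the non-critical case, and with equality in (10) if $K$ is irreducible. Every $X\in\mathcal D$ is stabilizing.*

*Proof* If $K$ is irreducible, the Perron–Frobenius theorem gives vectors $p,q>0$ with $(A-SC)p=\mu_1p$ and $q^T(D-CS)=\mu_2q^T$, where $\mu_1,\mu_2\ge0$. Scale them so that $q^TCp=1$, and put $\Omega=pq^T$ and $\gamma=\mu_1+\mu_2$. Then $\Omega C\Omega=\Omega$ and $\mathcal L_S(\Omega)=\gamma\Omega$. By Theorem 1, $\gamma=0$ exactly in the critical case.

If $K$ is reducible, the equation is non-critical. We take $\Omega=\mathcal L_S^{-1}(\mathbf 1\mathbf 1^T)$ and a sufficiently small $\gamma>0$.

For $X\in\mathcal D$ and $E=S-X$, we have $\mathcal L_X(\Omega)=\mathcal L_S(\Omega)+EC\Omega+\Omega CE$. All three terms are nonnegative. The first is positive in the non-critical case, and the second is positive in the critical case. So $X$ is stabilizing. $\square$

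We now show that the starting step converts every guess into one allowed by Theorem 2.

**Lemma 4** *For every $W\ge0$ and every stable pair $(P,Q)$, the matrix $X_0$ in (5) satisfies $X_0\in\mathcal D$ and $\mathcal R(X_0)\ge0$.*

*Proof* Clearly $G\ge0$. If $0\le T\le W$, then $\mathcal L_W(T)\ge\mathcal M(T)-UT-TV$. By (4), the inequality $\mathcal R(W)\ge-\mathcal R(W)^-$ and the definition of $G$,

$$\mathcal R(W-T)\ge\mathcal M(T-G)+U(W-T)+(W-T)V\ge\mathcal M(T-G).\tag{11}$$

First take $T=(W-S)^+$, so that $W-T=\min(W,S)$. If $(T-G)_{jk}>0$, then $T_{jk}>0$ and $(W-T)_{jk}=S_{jk}$. Lemma 2(a) gives $\mathcal R(W-T)_{jk}\le0$, and so $\mathcal M(T-G)_{jk}\le0$. By Lemma 1(b), $T\le G$. Therefore $W-G\le S$ and $0\le X_0\le S$.

Next take $T=\min(W,G)$, so that $W-T=X_0$. If $G_{jk}\le W_{jk}$, the nonnegative matrix $G-T$ vanishes at $(j,k)$. Then $\mathcal R(X_0)_{jk}\ge0$ by (11) and Lemma 1(a). Otherwise $(X_0)_{jk}=0$, and Lemma 2(a) gives $\mathcal R(X_0)_{jk}\ge\mathcal R(0)_{jk}=B_{jk}\ge0$. Thus $\mathcal R(X_0)\ge0$.

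In the critical case we must also show that $X_0<S$. If this fails, then $X_0=S>0$ by Lemma 2(b), and so $W-G=S$. Taking $T=G$ in (11) gives $US+SV\le0$, which forces $U=0$ and $V=0$. Since $W\ge S$, it follows that

$$P\le A-WC\le A-SC,\qquad Q\le D-CW\le D-CS.$$

Choose $F>0$ with $\mathcal M(F)>0$. Then $\mathcal L_S(F)\ge\mathcal M(F)>0$, so $S$ is stabilizing. This contradicts Theorem 1. $\square$

In particular, (7) shows that a stabilizing matrix with nonnegative residual belongs to $\mathcal D$. The hypotheses of Theorem 2 can thus be checked without knowing $S$.

**Lemma 5** *Let $X_i\in\mathcal D$, and let $(P_i,Q_i)$ be any stable pair. Then (6) gives $X_{i+1}\in\mathcal D$ and $X_{i+1}\ge X_i$. If $\mathcal R(X_i)\ge0$, then $\mathcal R(X_{i+1})\ge0$.*

*Proof* We drop the index $i$ and write $Y=X+H^+$ and $E=S-X$. Since $H\le\Delta$, we have $H^+\le\Delta^+$. For $0\le T\le\Delta^+$,

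$$\mathcal L_X(T)\le\mathcal M(T)+U\Delta^++\Delta^+V.$$

By (4) and the definition of $H$, this gives

$$\mathcal R(X+T)\ge\mathcal M(H-T)+TCT.\tag{12}$$

Take $T=\min(H^+,E)$, so that $0\le X+T\le S$. If $(H-T)_{jk}>0$, then $T_{jk}=E_{jk}$. Lemma 2(a) gives $\mathcal R(X+T)_{jk}\le0$, and so $\mathcal M(H-T)_{jk}\le0$. By Lemma 1(b), $H\le T\le E$. Hence $X\le Y\le S$.

Now take $T=H^+$, so that $H-T=-H^-$. From (12) and Lemma 1(a),

$$\mathcal R(Y)_{jk}\ge(H^+CH^+)_{jk}\ge0\qquad\text{whenever }H_{jk}\ge0.\tag{13}$$

At the remaining entries $Y_{jk}=X_{jk}$, so $\mathcal R(Y)_{jk}\ge\mathcal R(X)_{jk}$ by Lemma 2(a). This proves the assertion about the residual.

In the critical case $E>0$. Then $Y_{jk}=S_{jk}$ implies $H_{jk}>0$, so (13) and Lemma 2(b) give $Y<S$ or $Y=S$. In the latter event $H=E$, and (13) gives $0=\mathcal R(S)\ge ECE>0$, which is impossible. $\square$

To measure the progress of a regular step, define

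$$\varphi(t,s)=t-\frac{t^2+\gamma t}{2s+\gamma}=\frac{t(2s-t)}{2s+\gamma},\qquad 0<t\le s.$$

This is a Newton step for $t^2+\gamma t=0$ with the derivative taken at $s$. It satisfies $0<\varphi(t,s)<t$.

**Lemma 6** *Let $\Omega>0$ and $\gamma\ge0$ satisfy (10), and let $0<t\le s$. Let $X\in\mathcal D$, $0\le Z\le X$, and $Y=X+(\mathcal L_Z^{-1}\mathcal R(X))^+$.*

(a) *If $S-X\le t\Omega$ and $S-Z\le s\Omega$, then $S-Y\le\varphi(t,s)\Omega$.*

(b) *If equality holds in (10), $S-X\ge t\Omega$ and $S-Z\ge s\Omega$, then $S-Y\ge\varphi(t,s)\Omega$.*

*Proof* The matrix $Z$ lies in $\mathcal D$ and is therefore stabilizing. Put $E=S-X$, $F=S-Z$ and $\Delta=\mathcal L_Z^{-1}\mathcal R(X)$. Then $0\le E\le F$ and $S-Y=\min(E,E-\Delta)$. By (4), $\mathcal R(X)=\mathcal L_S(E)+ECE$. Hence

$$\mathcal L_Z(E-\Delta)=FCF-(F-E)C(F-E),\tag{14}$$

$$\mathcal L_Z(\Omega)\ge\gamma\,\Omega C\Omega+FC\Omega+\Omega CF,\tag{15}$$

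with equality in (15) in case (b).

We compare the $(j,k)$ entries of the two right-hand sides term by term. For summation indices $a,b$, let

$$x=\frac{F_{ja}}{\Omega_{ja}},\qquad x'=\frac{E_{ja}}{\Omega_{ja}},\qquad y=\frac{F_{bk}}{\Omega_{bk}},\qquad y'=\frac{E_{bk}}{\Omega_{bk}}.$$

Then $0\le x'\le x$ and $0\le y'\le y$. The nonnegative weight $\Omega_{ja}C_{ab}\Omega_{bk}$ is multiplied by $g=xy-(x-x')(y-y')$ in (14), and by $h=\gamma+x+y$ in (15). The function $\psi(z)=(tz-t^2)/(\gamma+z)$ is increasing for $z>0$, and $\psi(2s)=\varphi(t,s)$.

In case (a), $x',y'\le t$ and $x,y\le s$. If $x,y\ge t$, then

$$g\le xy-(x-t)(y-t)=\psi(x+y)\,h\le\varphi(t,s)\,h.$$

If $\min(x,y)<t$ and $xy>0$, then, because $xy/(\gamma+x+y)$ increases in each variable,

$$\frac gh\le\frac{xy}{\gamma+x+y}\le\frac{ts}{\gamma+t+s}=\psi(t+s)\le\varphi(t,s).$$

If $xy=0$, then $g=0$. Thus $\mathcal L_Z(E-\Delta)\le\varphi(t,s)\mathcal L_Z(\Omega)$, and applying $\mathcal L_Z^{-1}$ proves (a).

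In case (b), $x',y'\ge t$ and $x,y\ge s$, so

$$g\ge xy-(x-t)(y-t)=\psi(x+y)\,h\ge\varphi(t,s)\,h.$$

Hence $E-\Delta\ge\varphi(t,s)\Omega$. Since also $E\ge t\Omega\ge\varphi(t,s)\Omega$, part (b) follows. $\square$

Our main result follows from these lemmas.

**Theorem 3** *Let $K$ be a nonsingular or an irreducible singular $M$-matrix. Let $X_0$ be obtained by (5) from an arbitrary $W\ge0$ and an arbitrary stable pair, or let $X_0$ be any matrix in $\mathcal D$. Let $\{X_i\}$ be generated by (6) with arbitrary stable pairs.*

(a) *Every $X_i$ is stabilizing and belongs to $\mathcal D$, and $X_i\le X_{i+1}\le S$. If $\mathcal R(X_0)\ge0$, as is always the case after (5), then $\mathcal R(X_i)\ge0$ for all $i$.*

(b) *If infinitely many steps are regular, then $X_i\to S$.*

(c) *Suppose that, for each $i$, $(P_i,Q_i)$ is the pair of $X_{k_i}$ with $0\le k_i\le i$. Let $\Omega>0$ and $\gamma\ge0$ satisfy (10), let $t_0>0$, and put $t_{i+1}=\varphi(t_i,t_{k_i})$. Then*

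$$S-X_0\le t_0\Omega\quad\Longrightarrow\quad S-X_i\le t_i\Omega\ \text{ for all }i.$$

*If equality holds in (10), which can be arranged for every irreducible $K$, the implication also holds with both inequalities reversed.*

*Proof* Part (a) follows by induction from Lemmas 3, 4 and 5.

For (b), choose $\Omega$ as in Lemma 3 and $s>0$ with $S\le s\Omega$. Inequality (10) remains true with $\gamma=0$, and every $Z\ge0$ satisfies $S-Z\le s\Omega$. Initially, $S-X_0\le t\Omega$ with $t=s$. By (a), every step preserves a bound of this form. By Lemma 6(a), a regular step replaces $t$ by $t-t^2/(2s)$. The iterates of this scalar map decrease to its only fixed point, $0$, so $X_i\to S$.

In (c), all steps are regular by (a), and $0<t_i\le t_{k_i}$. Both implications follow by induction from Lemma 6 with $Z=X_{k_i}$. $\square$

Theorem 2 is a special case. If $W$ satisfies (i)–(iii), then (7) gives $X_0=W$, all residuals are nonnegative, and (8) is the step (3). The bound in (c) is attained for every irreducible $K$ and every choice of the $k_i$: with equality in (10) and $X_0=S-t_0\Omega\ge0$, we get $X_i=S-t_i\Omega$.

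**Corollary 1** *For every $W\ge0$ and every stable pair $(P,Q)$, the corrected Newton–Shamanskii method converges monotonically to $S$. More precisely, let $\Omega$ be as in the proof of Lemma 3, let $S\le s\Omega$ with $s>0$, and put $\theta_0=1$ and $\theta_{j+1}=\theta_j-\theta_j^2/2$. Then*

$$S-X_{(k+1)(r+1)}\le\theta_{r+1}^{\,k}\,s\,\Omega,\qquad k\ge0.$$

*In the critical case, the reverse inequality holds with some $s'>0$ in place of $s$.*

*Proof* Apply Theorem 3(c) with $\gamma=0$ to the sequence that begins at $X_{r+1}$. Since $\varphi(\theta_jt,t)=\theta_{j+1}t$, each cycle multiplies the bound by $\theta_{r+1}$. In the critical case, (10) is an equality with $\gamma=0$, and $S-X_{r+1}>0$. $\square$

The factors for the Newton, Chebyshev and modified Chebyshev methods are $1/2$, $3/8$ and $39/128$. They are the factors at a scalar double root; see [12] for local results on Shamanskii-type methods at singular roots. Here they hold globally and entrywise.

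We next show that the corrections preserve the order of convergence at a good guess. We use the matrix 1-norm, which is submultiplicative and monotone in the moduli of the entries, and the operator norm induced by it.

**Theorem 4** *In the non-critical case there are $\varepsilon_0,\kappa>0$, depending only on $K$ and satisfying $\kappa\varepsilon_0<1$, with the following property. Let $W\ge0$, and let $P,Q$ be $Z$-matrices such that*

$$\varepsilon:=\|W-S\|+\|P-(A-SC)\|+\|Q-(D-CS)\|\le\varepsilon_0.$$

*Then $(P,Q)$ is stable, and Algorithm 1 with this single pair in all steps satisfies*

$$\|S-X_i\|\le(\kappa\varepsilon)^{i+1},\qquad i\ge0.$$

*In particular, if $(P,Q)$ is the pair of $W$, then $\|S-X_{r+1}\|=O(\|S-W\|^{r+2})$ as $W\to S$.*

*Proof* Write $\delta=\|W-S\|$, $\eta=\varepsilon-\delta$, $c=\|C\|$ and $e_i=\|S-X_i\|$. Since $\|\mathcal M-\mathcal L_S\|\le\eta$, for small $\varepsilon_0$ the pair is stable and $\|\mathcal M^{-1}\|\le\beta:=2\|\mathcal L_S^{-1}\|$.

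In the starting step, $0\le S-X_0\le S-W+G$ and $\|U\|+\|V\|\le\eta+2c\delta$. By (4), $\|\mathcal R(W)\|\le\|\mathcal L_S\|\delta+c\delta^2$. Hence, for $\varepsilon_0\le1$,

$$e_0\le\delta+\beta\big(\|\mathcal L_S\|\delta+c\delta^2+(\eta+2c\delta)(\|S\|+\delta)\big)\le\kappa_1\varepsilon,$$

where $\kappa_1$ depends only on $K$.

For a main step, put $E=S-X_i$ and $\zeta_i=\beta(\eta+2ce_i)$. The identity

$$\mathcal M(E-\Delta_i)=(\mathcal M-\mathcal L_S)(E)-ECE$$

gives $\|E-\Delta_i\|\le\zeta_ie_i$, and so $\|\Delta_i^+\|\le(1+\zeta_i)e_i$. As $\|U_i\|+\|V_i\|\le\eta+2ce_i$, we obtain $\|\Delta_i-H_i\|\le\zeta_i(1+\zeta_i)e_i$. Since $0\le S-X_{i+1}\le E-H_i$, it follows that

$$e_{i+1}\le\zeta_i(2+\zeta_i)\,e_i.$$

By Theorem 3(a), $e_i\le e_0$. Thus $\zeta_i\le\kappa_2\varepsilon$ with $\kappa_2=\beta(1+2c\kappa_1)$. Take $\kappa=\max(\kappa_1,3\kappa_2)$ and decrease $\varepsilon_0$ until $\kappa\varepsilon_0<1$. Then $e_0\le\kappa\varepsilon$ and $e_{i+1}\le\kappa\varepsilon\,e_i$. Finally, the pair of $W$ has $\varepsilon\le(1+2c)\delta$. $\square$

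The constants in Theorem 4 deteriorate near the critical case. For irreducible $K$ there is another starting step, which does not invert a nearly singular operator and does not require $W$ to be stabilizing.

Let $W>0$. Then $A-WC$ and $D-CW$ have the same off-diagonal zero patterns as $A-SC$ and $D-CS$, so they are irreducible $Z$-matrices. Hence there are vectors $p,q>0$ and real numbers $\lambda_1,\lambda_2$ with

$$(A-WC)p=\lambda_1p,\qquad q^T(D-CW)=\lambda_2q^T,\qquad q^TCp=1.$$

**Proposition 1** *Let $K$ be irreducible and $W>0$. Choose $\rho>0$ with $\mathcal R(W)\ge-\rho\,pq^T$, and put*

$$\lambda=\lambda_1+\lambda_2,\qquad \tau=\tfrac12\big(\sqrt{\lambda^2+4\rho}-\lambda\big),\qquad X_0=W-\tau pq^T.$$

*If $X_0\ge0$, then $X_0$ satisfies* (i)–(iii). *For fixed $K$ and sufficiently small $\delta=\|W-S\|>0$, one can take $\rho=O(\delta)$, and then $X_0>0$ and $\|S-X_0\|=O(\sqrt\delta)$. This includes the critical case.*

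*Proof* Since $\tau^2+\lambda\tau=\rho$, (4) gives $\mathcal R(X_0)=\mathcal R(W)+\rho\,pq^T\ge0$. Also, $\mathcal L_{X_0}(pq^T)=(\lambda+2\tau)pq^T>0$. So a nonnegative $X_0$ is stabilizing, and it belongs to $\mathcal D$ by the remark after Lemma 4.

The Perron eigenvalues are simple. Hence, as $\delta\to0$, we have $pq^T\to\Omega$ and $\lambda=\gamma+O(\delta)$, with $\Omega>0$ and $\gamma\ge0$ from the proof of Lemma 3. Since $\|\mathcal R(W)\|=O(\delta)$, we may take $\rho=O(\delta)$. Then $\tau\le\sqrt\rho+\max(-\lambda,0)=O(\sqrt\delta)$, and $X_0\to S>0$. $\square$

In the non-critical case, our proofs use only that $A,D$ are $Z$-matrices, that $B,C\ge0$, and that $S$ is a stabilizing solution, except where irreducibility is explicitly assumed. Theorems 3 and 4 therefore also apply to a reducible singular $M$-matrix $K$ such that $Kw\ge0$ for some $w>0$ and $\operatorname{diag}(I_n,-I_m)K$ has a simple zero eigenvalue. For such $K$, the minimal nonnegative solution exists and is stabilizing [9, Sect. 4].

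## 4 Examples

We first show that some correction of (3) is necessary. By Lemma 3, the initial guess in the next theorem satisfies (ii) and (iii). By Theorem 3, the truncated Newton iteration (8) increases from the same guess to $S$.

**Theorem 5** *There are a MARE with $m=n=16$ and $K$ a nonsingular $M$-matrix, and a matrix $X_0$ with $0\le X_0\le S$, such that Newton's method from $X_0$ is well defined and converges to a solution with a negative entry.*

*Proof* For $b=(b_1,b_2,b_3)\in\mathbb R^3$, put $b_k=1$ for $k\ge4$ and consider the *$b$-iteration*

$$\mathcal L_{X_k}(X_{k+1})=b_{k+1}B-X_kCX_k,\qquad k\ge0.$$

Each step is a Newton step for (1) with $B$ replaced by $b_{k+1}B$. Call $b$ *bad in order $n$* if there are a MARE with $m=n$ and $K$ a nonsingular $M$-matrix, and a matrix $X_0$, with the following properties:

- $0\le X_0\le\sigma S$ for some $\sigma\in[0,1)$;
- the $b$-iteration from $X_0$ is well defined and converges to a solution $X_*$;
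- $\mathcal L_{X_*}$ is invertible and $X_*$ has a negative entry.

We must show that $(1,1,1)$ is bad in order 16.

Convergence of such an iteration to a root with invertible Jacobian persists, with a nearby limit, under small changes of $b$ and of the coefficients of the polynomial system. Indeed, any finite number of steps depends continuously on these data, and the local convergence theorem for Newton's method provides a ball of attraction common to all nearby systems. In particular, the vectors that are bad in order $n$ form an open set.

*Step 1: $(-3,-1,0)$ is bad in order 2.* Take $A=C=D=I$, $B=\frac34J$ with $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and $X_0=0$. Then $K(1,1,\frac78,\frac78)^T>0$. As long as the iteration is defined, $I-X_k$ is a polynomial in $J$. Its eigenvalues $y_k$ and $z_k$, for the eigenvectors $(1,1)^T$ and $(1,-1)^T$, satisfy $y_0=z_0=1$ and

$$y_{k+1}=\frac12\Big(y_k+\frac{1-\frac34b_{k+1}}{y_k}\Big),\qquad z_{k+1}=\frac12\Big(z_k+\frac{1+\frac34b_{k+1}}{z_k}\Big).$$

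The eigenvalues of $\mathcal L_{X_k}$ are $2y_k$, $2z_k$ and $y_k+z_k$. We find

$$(y_1,z_1)=\big(\tfrac{17}8,-\tfrac18\big),\qquad (y_2,z_2)=\big(\tfrac{401}{272},-\tfrac{17}{16}\big),\qquad 1.07<y_3<1.08,\quad z_3=-\tfrac{545}{544}.$$

From then on the recursions are Heron's iterations for the square roots of $\frac14$ and $\frac74$. So $\frac12\le y_k<1$ and $z_k\le-\frac{\sqrt7}2$ for $k\ge4$, with limits $\frac12$ and $-\frac{\sqrt7}2$. All $\mathcal L_{X_k}$ and $\mathcal L_{X_*}$ are therefore invertible. The off-diagonal entries of $X_*$ equal $-(1+\sqrt7)/4$.

*Step 2: doubling the order.* Let $b_3=1$, choose $b_0\in[0,1)$, and define

$$b'_{k+1}=2b_kb_{k+1}-b_k^2,\qquad k\ge0.$$

Then $b'_k=1$ for $k\ge4$. We claim that if $b'$ is bad in order $n$, then $b$ is bad in order $2n$.

Let $A,B,C,D,X_0,\sigma,X_*$ witness that $b'$ is bad. For $\epsilon>0$, put

$$\widehat A=\begin{bmatrix}A&0\\0&\epsilon^{-1}I\end{bmatrix},\quad \widehat B=\begin{bmatrix}0&B\\\epsilon^{-1}I&0\end{bmatrix},\quad \widehat C=\begin{bmatrix}C&0\\0&\epsilon^{-1}I\end{bmatrix},\quad \widehat D=\begin{bmatrix}D&0\\0&\epsilon^{-1}I\end{bmatrix}.$$

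Choose $w=(w_1;w_2)>0$ with $Kw>0$. For small $\nu>0$, the corresponding matrix $\widehat K$ maps $(w_1;\,w_1+2\nu\mathbf 1;\,w_2;\,w_1+\nu\mathbf 1)$ to a positive vector. So $\widehat K$ is a nonsingular $M$-matrix. Let $\widehat S$ be the minimal nonnegative solution of the new MARE.

Write the unknown as $\widehat X=\begin{bmatrix}X&\epsilon Y\\Z&\epsilon^2N\end{bmatrix}$. After its block equations are scaled, the new MARE becomes

$$\begin{aligned}AX+XD&=XCX+YZ,\\ (I+\epsilon A)Y&=B+\epsilon XCY+\epsilon^2YN,\\ Z(I+\epsilon D)&=I+\epsilon ZCX+\epsilon^2NZ,\\ 2N&=ZCY+\epsilon^2N^2.\end{aligned}\tag{16}$$

Newton steps are invariant under scalings of equations and unknowns. The $b$-iteration for the new MARE thus consists of Newton steps for (16), with the constant terms $B$ and $I$ multiplied by $b_{k+1}$. We start it at $(X,Y,Z,N)=(X_0,b_0B,b_0I,0)$.

System (16) also makes sense for $\epsilon=0$. Its Jacobian is then block triangular after reordering, with diagonal blocks $\mathcal L_X$, $I$, $I$ and $2I$. The iterates satisfy $Y_k=b_kB$, $Z_k=b_kI$, $N_{k+1}=\frac12b'_{k+1}CB$, and

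$$\mathcal L_{X_k}(X_{k+1})=Y_kZ_{k+1}+Y_{k+1}Z_k-Y_kZ_k-X_kCX_k=b'_{k+1}B-X_kCX_k.$$

They are therefore well defined and converge to $(X_*,B,I,\frac12CB)$, where the Jacobian is invertible. By persistence, for small $\epsilon>0$ the iteration is well defined and converges to a solution with invertible Jacobian and a negative entry.

It remains to compare the starting point with $\widehat S$. Run the fixed-point iteration for (16) from zero, evaluating the right-hand sides at the previous iterate. For $\epsilon>0$ this is the iteration of Theorem 1 in scaled variables, so its iterates are bounded above by the scaled $\widehat S$. Each iterate is continuous in $\epsilon\ge0$. For $\epsilon=0$, the first three components converge to $(S,B,I)$.

Fix $\sigma'$ with $\max(\sigma,b_0)<\sigma'<1$. At $\epsilon=0$, each positive entry of the starting point is strictly less than $\sigma'$ times the corresponding entry of one sufficiently late iterate. These finitely many inequalities remain true for small $\epsilon>0$. Hence $0\le\widehat X_0\le\sigma'\widehat S$, and the claim is proved.

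*Step 3: three applications of Step 2.* For $b=(-1,0,1)$, we have $b'=(-2b_0-b_0^2,-1,0)$, which tends to $(-3,-1,0)$ as $b_0\to1$. By Step 1 and openness, $b'$ is bad in order 2 for some $b_0<1$. So $(-1,0,1)$ is bad in order 4.

For $b=(0,1,1)$, we have $b'=(-b_0^2,0,1)$, which tends to $(-1,0,1)$ as $b_0\to1$. In the same way, $(0,1,1)$ is bad in order 8.

Finally, $b=(1,1,1)$ and $b_0=0$ give $b'=(0,1,1)$. So $(1,1,1)$ is bad in order 16. $\square$

Our second example concerns equations that depend on parameters. Suppose that a non-critical MARE with matrix $\widetilde K$ has been solved, with minimal solution $\widetilde S$, and that the Schur forms of

$$P=\widetilde A-\widetilde S\widetilde C,\qquad Q=\widetilde D-\widetilde C\widetilde S$$

are available. In [8, Example 3], the previous solution is reused when a parameter changes in a direction that increases the solution. Algorithm 1 with $W=\widetilde S$ needs no such ordering, and it can reuse the Schur forms as well.

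Indeed, $(P,Q)$ is stable, so by Theorem 3(a) the iterates are increasing lower bounds for the solution of any other MARE of the same size. If the new equation is non-critical, the quantity $\varepsilon$ in Theorem 4 is $O(\|K-\widetilde K\|+\|S-\widetilde S\|)$. Once it is at most $\varepsilon_0$, the iterates converge to $S$ without any new Schur decomposition.

## 5 Conclusions

For a MARE with a nonsingular or an irreducible singular $M$-matrix, Newton's method need not converge to the minimal solution from a nonnegative lower bound. With sign corrections confined to a starting step and the first cycle, the Newton–Shamanskii method converges monotonically from every initial guess. Its later cycles obey entrywise error bounds that are sharp for irreducible equations. In the non-critical case, the first cycle has the full local order. In the critical case, we have shown only that a guess with small error $\delta$ can be converted into an admissible one with error $O(\sqrt\delta)$. All results concern exact arithmetic, and we report no numerical experiments.
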